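\documentclass[a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\recruit}{\texttt{Recruit}}
\newcommand{\tick}{\texttt{Tick}}
\newcommand{\double}{\texttt{Double}}
\newcommand{\balance}{\texttt{Balance}}
\newcommand{\match}{\texttt{Match}}
\newcommand{\pay}{\texttt{Pay}}
\newcommand{\report}{\texttt{Report}}

\title{A Simple $O(\log n)$ Parallel Time Population Protocol for Majority with $O(\log n)$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population protocol runs on $n$ anonymous nodes. In every step a uniformly random pair of nodes meets, and both compute new states from their two current states. In the exact majority problem the nodes start black or white, and they must stabilize on the more frequent color. Ben-Nun, Kopelowitz, Kraus and Porat showed that this can be done with $O(\log n)$ states in $O(\log^{3/2}n)$ parallel time, with high probability and in expectation.

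We give a short, self-contained proof of their theorem, which in fact yields $O(\log n)$ parallel time. As in their work, the input has no tie, the transitions are deterministic and symmetric and may depend on $\lceil\log n\rceil$, and the output is correct with probability~1. The $O(\log n)$ bound was already obtained by Doty et al.\ with an eleven-phase protocol. Our contribution is a simpler protocol and analysis, whose only probabilistic tools are the inequalities of Markov and Azuma.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP} is executed by $n\ge2$ anonymous nodes. Each \emph{step} selects a pair of nodes uniformly at random, and these two nodes \emph{interact}: a deterministic transition function maps their states to new states. The protocol is \emph{symmetric} if it has no notion of an initiator, so two nodes that meet in equal states also leave in equal states. \emph{Time} always means parallel time, that is, time $t$ is the moment after $tn$ steps. Following~\cite{BKKP}, an $\langle f(n),g(n)\rangle$ protocol is one that stabilizes in time $f(n)$ and has $g(n)$ states. As in that work, the states and transitions may depend on $\lceil\log n\rceil$. Logarithms are in base~2.

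\paragraph{Majority.}
The input colors every node black or white, and one color is strictly more frequent. Every state has an output color. The protocol has \emph{stabilized} once all nodes output the majority color and no sequence of further interactions can change any output. This has to happen with probability~1.

\paragraph{Previous work.}
The four-state protocol of Draief and Vojnovi\'c~\cite{DV} and Mertzios et al.~\cite{MNRS} is always correct, but slow. Most fast protocols descend from an idea of Angluin et al.~\cite{AAE}: cancel tokens of opposite colors, split the survivors, and repeat. This led to the $\langle O(\log^2n),O(\log^2n)\rangle$ protocol of Bilke et al.~\cite{BCER} and the $\langle O(\log^2n),O(\log n)\rangle$ protocol of Alistarh et al.~\cite{AAG}. The latter paper also proves that fast protocols need $\Omega(\log n)$ states if they are monotone and output dominant.

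Berenbrink et al.~\cite{BEFKKR18} lowered the time to $O(\log^{5/3}n)$, and Ben-Nun et al.~\cite{BKKP} lowered it to $O(\log^{3/2}n)$ with symmetric transitions. The protocol of~\cite{BKKP} groups short phases into epochs, ends each epoch with a catch-up phase, and finally rolls back and runs the protocol of~\cite{BCER}. Its clock relies on the analysis of heavily loaded balanced allocations~\cite{BCSV}.

G\k{a}sieniec et al.~\cite{GSU} introduced a clock whose phases take constant time, and Doty et al.~\cite{DEGSSU} used it in an $\langle O(\log n),O(\log n)\rangle$ protocol that is always correct and also detects ties. This is the work closest to ours. Their protocol has three kinds of nodes and eleven phases. Its analysis follows the shape of the clock's travelling wave, shows that most tokens end on three consecutive levels, and then removes the minority in several cleanup phases.

\paragraph{Our results and techniques.}
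We present a symmetric $\langle O(\log n),O(\log n)\rangle$ protocol for inputs without a tie (Theorem~\ref{thm:main}). In particular, this proves the theorem of~\cite{BKKP}. We use no earlier result on population protocols or load balancing. The constants are very large, and we have not tried to reduce them. Three things keep the proof short.

First, our clocks \emph{average} their counters. The mean counter then grows at a known speed, and one calculation shows that the variance stays constant. The resulting quadratic tail bound is weak, but it is summable, and that is enough (Section~\ref{sec:clocks}).

Second, we follow the cancellations and splits only until empty nodes first become scarce. At that moment almost all token holders have the majority color. We record this fact as a bound on one convex function of the tokens, which later cancellations and splits cannot increase. So we need neither locate a critical phase nor study what happens after it (Section~\ref{sec:sweep}).

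Third, the remaining minority is removed by a rule that does not conserve the tokens. It is safe because every use of it announces the only color that it can harm. A deterministic count shows that it never exhausts the majority (Section~\ref{sec:end}).

Much of the design is borrowed. The division into clocks and workers is from~\cite{AAG}, and falling back on the four-state protocol is standard~\cite{AAG,BKKP}. Multiplying integer loads and then balancing them is from~\cite{BEFKKR21}. Constant-time phases, the induction on the remaining mass, and an exponential potential for late tokens are from~\cite{GSU,DEGSSU}. Our rule \pay{} is a relative of the consumption reactions of~\cite{DEGSSU}. Averaging and its quadratic potential are well known in load balancing, also with arriving load~\cite{ANS,BHHKR}.

\subsection{Preliminaries}

An event holds \emph{w.h.p.} if its probability is $1-O(n^{-2})$. In probability estimates, $n$ is assumed to be large. We fix
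\[
\gamma=\tfrac1{2000},\qquad \eps=\gamma^2,\qquad K=\eps^{-2},\qquad L=\lceil\log n\rceil+2,\qquad T=KL .
\]

To \emph{balance} integers $p\ge q$ is to replace them by $\lceil (p+q)/2\rceil$ and $\lfloor (p+q)/2\rfloor$, respectively. This keeps the sum and moves the numbers towards each other, so it does not increase $f(p)+f(q)$ for any convex $f$. It lowers $p^2+q^2$ by at least $((p-q)^2-1)/2$.

Azuma's inequality states that a sum of $N$ martingale differences, each bounded in absolute value by $B$, exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2NB^2)}$. We only use it with $N=O(n\log n)$, $B=O(n^{1/3})$ and $y=n^{0.9}$, where this probability is $n^{-\omega(1)}$. In particular, the number of steps of a given kind is within $n^{0.9}$ of the sum of their conditional probabilities, except with probability $n^{-\omega(1)}$.

\begin{lemma}\label{lem:drift}
Consider $N=O(n\log n)$ consecutive steps. Let $X_s\ge0$ be determined by the history $\F_s$ up to the $s$th of them, and let $\nu$ be a stopping time. Suppose that, for constants $0<\alpha\le1$ and $\delta\ge0$,
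\[
\E[X_{s+1}\mid\F_s]\le(1-\alpha/n)X_s+\delta\qquad\text{whenever }s<\nu .
\]
Let $Y=X_N$ if $\nu\ge N$, and $Y=0$ otherwise. Given $\F_0$, the following hold.
\begin{enumerate}
\item[(a)] If $\delta=0$, then $\E Y\le e^{-\alpha N/n}X_0$.
\item[(b)] If $\delta=0$, $\alpha\ge\gamma/2$, $N=Tn$, $X_0\le n^4$, and $X_N$ is always $0$ or at least $1/n$, then $Y=0$ w.h.p.
\item[(c)] If $|X_{s+1}-X_s|=O(n^{1/3})$ whenever $s<\nu$, then $Y\le e^{-\alpha N/n}X_0+\delta n/\alpha+n^{0.9}$ with probability $1-n^{-\omega(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=1-\alpha/n$. For (a), each step multiplies $\E[X_s\mathbf 1_{\nu\ge s}]$ by at most $\rho$. For (b), Markov's inequality gives $\Pr[Y>0]\le n^5e^{-\gamma T/2}\le n^{-3}$. For (c), let $\Delta_s=\mathbf 1_{s<\nu}(X_{s+1}-\E[X_{s+1}\mid\F_s])$. If $\nu\ge N$, then $X_N\le\rho^NX_0+\delta n/\alpha+\sum_{s<N}\rho^{N-1-s}\Delta_s$, and Azuma's inequality bounds the last sum.
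\end{proof}

The failure of any bound proved below is visible in the history at the moment it occurs. When we apply Lemma~\ref{lem:drift} using earlier bounds, $\nu$ is understood to be no later than their first failure. Thus we never condition on the future.

As a first application, a \emph{broadcast} completes within time $T$ w.h.p. If $I\ge1$ nodes are informed and $X=(n-I)/I$, then a step lowers $X$ in expectation by at least $\frac{2I(n-I)}{n(n-1)}\cdot\frac{n}{I(I+1)}\ge X/n$, so Lemma~\ref{lem:drift}(b) applies.

\section{An \texorpdfstring{$\langle O(\log n),O(\log n)\rangle$}{<O(log n),O(log n)>} Protocol}\label{sec:protocol}

\paragraph{States.}
Every node $u$ stores a \emph{role} (fresh, worker or clock), a \emph{stage} in $\{1,2,3,4\}$, and a set $R_u$ of colors. To \emph{report} a color is to add it to $R_u$. The rest of the state depends on the role.
\begin{itemize}
\item A clock has a counter $c_u\in\{0,\dots,10^4T\}$.
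\item Any other node has a \emph{load} $k_u\in\{-2,\dots,2\}$, a \emph{level} $\ell_u\in\{0,\dots,L\}$, and a flag saying whether it is \emph{used}. Its \emph{value} is $x_u=k_u2^{-\ell_u}$. It is \emph{black} if $x_u>0$, \emph{white} if $x_u<0$, and \emph{empty} if $x_u=0$.
\end{itemize}
Initially every node is fresh, unused, in stage 1 and on level 0, with $R_u=\emptyset$. Its load is $1$ for a black input and $-1$ for a white input.

Every node also runs the four-state protocol~\cite{DV,MNRS} on its input, as a \emph{backup}. There, nodes start \emph{strong}, two strong nodes of opposite colors become \emph{weak}, and a weak node that meets a strong one takes its color. If $R_u$ contains exactly one color, then $u$ outputs that color. Otherwise $u$ outputs its backup color. The total number of states is $O(\log n)$.

\paragraph{The state transition function.}
Let $a_h=10T+8Kh$. When $u$ and $v$ interact, both first take the larger of their stages and the union of their sets $R_u,R_v$. They then apply the rules for this common stage. Each rule is also read with $u$ and $v$ exchanged, and its applicability is decided by the roles, loads, levels, flags and counters before the interaction.
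\begin{itemize}
\item \recruit{} (every stage). If $u$ is fresh and $v$ is a worker with $\ell_v=0$ and $|k_v|=1$, then $k_v\leftarrow k_v+k_u$ and $u$ becomes a clock with $c_u=0$. In every other case, a fresh $u$ becomes a worker.
\item \tick{} (stages 1--3). If both nodes are clocks, they balance their counters. Then each clock among $u,v$ adds 1 to its counter. If the result is at least $10^iT$, where $i\in\{2,3,4\}$, that clock raises its stage to at least $i$.
\item \double{} (stage 1). If $u$ is a worker with $|k_u|=1$ and $\ell_u<L$, and $v$ is a clock with $c_v\ge a_{\ell_u+1}$, then $k_u\leftarrow2k_u$ and $\ell_u\leftarrow\ell_u+1$.
\item \balance{} (stage 1). Two workers on the same level balance their loads. An empty worker that meets a non-empty worker does so too, after adopting that worker's level.
\item \match{} (stage 2). Two unused workers of opposite colors both become used.
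\item \pay{} (stage 3). If $u$ and $v$ are workers of opposite colors, $u$ is used and $v$ is unused, then $v$ reports its color and becomes used. If $|x_u|\le|x_v|$, both become empty. Otherwise both take the value $x_u/2$, stored with load $\pm1$.
\item \report{} (stage 4). A non-empty worker reports its color.
\end{itemize}
The absolute value of a non-zero $x_u$ is a power of two between $2^{-L}$ and $2$, so the value $x_u/2$ in \pay{} can be stored. Balancing leaves equal numbers equal, and every other rule treats nodes in equal states alike. Hence the protocol is symmetric.

\paragraph{Correctness.}
The rules do not favor either color, so from now on we assume that \emph{black is the majority}.

\begin{invariant}\label{inv:sum}
Until black is first reported, the values sum to at least 1.
\end{invariant}

Indeed, the sum is initially at least 1, and only \pay{} changes it. If $v$ is black in \pay, then black is reported. If $v$ is white, then either $x_u+x_v\le0$ is replaced by $0$, or $x_u+x_v$ is replaced by $x_u$. Neither lowers the sum.

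\begin{lemma}\label{lem:slow}
From every reachable configuration, the protocol stabilizes in $O(n^2)$ expected time.
\end{lemma}

\begin{proof}
An interaction that is currently possible occurs after fewer than $n^2$ steps in expectation, so we can afford to wait for $O(n)$ such interactions. In the backup, strong black nodes always outnumber strong white nodes. So after at most $n/2$ cancellations and then at most $n$ color changes, all backup colors are black forever. Next, wait until no node is fresh. If there is no clock, then no node ever leaves stage 1, nothing is ever reported, and the protocol has stabilized.

Otherwise, each interaction involving a clock increases the sum of the counters, until some node is in stage 4. This takes at most $10^4Tn$ such interactions, or $O(n^2\log n)$ steps in expectation. Wait until all nodes are in stage 4, so that the values are final, and then until every worker has interacted again. The set of colors ever reported is now final, and it contains black by Invariant~\ref{inv:sum}. Once this set has reached every node, all outputs are black forever, whether or not it also contains white.
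\end{proof}

It remains to show that the protocol stabilizes in time $O(T)$ w.h.p.

\section{Workers and Clocks}\label{sec:clocks}

\begin{lemma}\label{lem:roles}
W.h.p., at time $T$ no node is fresh, and there are $m\ge\gamma n$ workers and $r\ge\gamma n$ clocks.
\end{lemma}

\begin{proof}
A fresh node interacts with probability $2/n$ in each step, so the first claim follows from Lemma~\ref{lem:drift}(b).

Call a worker \emph{open} if it has level 0 and load $\pm1$. During the first $n/10$ steps at least $0.8n$ nodes are fresh. Each of these steps joins two fresh nodes with probability at least $0.6$, which creates two open workers. Any other step destroys at most two. By Azuma's inequality, for every $s\in[n/20,n/10]$ there are at least $0.4s-o(n)\ge n/100$ open workers after $s$ steps. Each step in this range therefore creates a clock with probability at least $2\cdot0.8\cdot0.01$. By Azuma's inequality again, at least $0.0008n-o(n)\ge\gamma n$ clocks are created. Workers and clocks never change their roles.
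\end{proof}

\begin{lemma}\label{lem:clock}
W.h.p., the following hold.
\begin{enumerate}
\item[(a)] At every time $t\le10^4T$, all counters are at most $3t+T$.
\item[(b)] There is an integer $\sigma\in[-T,T]$, determined at time $T$, with the following property. At every time $t\in[2T,10^4T]$ at which no node is in stage 4, the mean counter is within 2 of $2(t-\sigma)$, and for every $d>0$ at most $4n/(\gamma d^2)$ clocks have $|c_v-2(t-\sigma)|\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W=\sum_u2^{c_u}$, where $c_u=0$ if $u$ is not a clock. Balancing does not increase $W$, so an interaction of $u$ and $v$ adds at most $2^{c_u}+2^{c_v}$. Hence a step multiplies $\E W$ by at most $1+2/n$, and $\E W\le ne^{2t}\le n2^{3t}$ at time $t$. By Markov's inequality, some counter exceeds $3t+T$ with probability at most $n2^{-T}$. Take a union bound over the steps.

(b) Let $\bar c$ be the mean counter. At time $T$ we have $0\le\bar c\le4T$, so we can choose $\sigma$ with $|\bar c-2(T-\sigma)|\le1$. From then on, until a node is in stage 4, a step increases the sum of the counters by the number of participating clocks, which is $2r/n$ in expectation. By Azuma's inequality, $\bar c$ stays within 2 of $2(t-\sigma)$.

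Let $Q=\sum_v(c_v-\bar c)^2$. The sum of $(c_u-c_v)^2$ over all pairs of clocks is $rQ$. So balancing lowers $Q$ in expectation by at least $rQ/(n(n-1))-\frac12\ge\gamma Q/n-\frac12$. Measured from the old mean, the increments then add $\sum(2(c_v-\bar c)+1)$, summed over the participating clocks. This sum is the same before and after balancing, and its expectation is $2r/n\le2$ because all clocks are equally likely to participate. Passing to the new mean can only lower $Q$. Thus the next value $Q'$ satisfies
\[
\E[Q'\mid\text{history}]\le(1-\gamma/n)Q+3 .
\]
We have $Q\le16T^2n$ at time $T$, and a step changes $Q$ by $O(\log^2n)$. By Lemma~\ref{lem:drift}(c), $Q\le3n/\gamma+o(n)$ at all the stated times. Hence $\sum_v(c_v-2(t-\sigma))^2\le Q+4n\le4n/\gamma$, which gives the claim.
\end{proof}

\begin{corollary}\label{cor:stages}
W.h.p., all nodes are in stage 1 until time $30T$, in stage 2 during $[100T,300T]$, in stage 3 during $[1000T,3000T]$, and in stage 4 from time $10^4T$ on.
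\end{corollary}

\begin{proof}
Let $i\in\{2,3,4\}$. By Lemma~\ref{lem:clock}(a), no counter reaches $10^iT$ by time $0.3\cdot10^iT$. Some node is in stage at least $i$ at time $0.6\cdot10^iT$, since otherwise the mean counter would exceed $10^iT$ by Lemma~\ref{lem:clock}(b). A broadcast takes another $T$ time.
\end{proof}

\section{Cancellations and Splits}\label{sec:sweep}

We think of a worker $u$ as holding $|k_u|$ \emph{tokens} of its own color and level, each of weight $2^{-\ell_u}$. The \emph{mass} of a set of tokens is their total weight. In stage 1, the black mass exceeds the white mass by at least 1, and the white mass never increases. Moreover, \balance{} does not increase the number of tokens on any level.

We fix the history up to time $T$ and, for $0\le h\le L$, define
\[
t_h=\sigma+5T+3K+4Kh,\qquad\text{so that}\qquad 2(t_h-\sigma)=a_h+6K=a_{h+1}-2K .
\]
Since $4T+3K\le t_h\le11T$, everything we analyze here takes place in stage 1. Let $\tau$ be the first time $t\ge t_0$ at which fewer than $\eps n$ workers are empty. (As agreed, we also stop at $\tau$ if a bound of Section~\ref{sec:clocks} fails sooner, which w.h.p.\ does not happen.) The next two lemmas show that shortly before $t_h$ there is little mass outside level $h$.

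\begin{lemma}\label{lem:early}
W.h.p., for every $h$, at all times up to $t_h$ there are at most $\eps n$ tokens on levels above $h$.
\end{lemma}

\begin{proof}
The number of these tokens grows only in a step involving a clock with counter at least $a_{h+1}$, and then by at most 2. By Lemma~\ref{lem:clock}, there is no such clock before time $2T$, and at a later time $t_h-y$ there are at most $n/(\gamma(K+y)^2)$ of them. The conditional probabilities of such steps therefore sum to at most
\[
n\int_0^\infty\frac{2\,dy}{\gamma(K+y)^2}=\frac{2n}{\gamma K}=2\gamma\eps n .
\]
By Azuma's inequality, there are at most $4\gamma\eps n+o(n)\le\eps n$ such tokens.
\end{proof}

\begin{lemma}\label{lem:late}
W.h.p., for every $h$ with $t_h\le\tau$, the tokens on levels below $h$ have mass at most $\eps n2^{-h}$ throughout $[t_h-K,t_h]$.
\end{lemma}

\begin{proof}
For a constant $\beta\ge8$, consider the following sum over workers:
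\[
\Phi_h=\sum_{u:\ \ell_u<h}k_u^2\,\beta^{\,h-\ell_u}.
\]
The mass in question is at most $2^{-h}\Phi_h$. Neither \double{} nor \balance{} increases $\Phi_h$. Also $\Phi_0=0$ and $\Phi_h\le\beta(\Phi_{h-1}+4n)$.

Let $h\ge1$, and consider a time in $[t_h-2K,t_h-K)$ that is before $\tau$. At least $\eps n$ workers are empty. By Lemma~\ref{lem:clock}(b) with $d=2K$, at least $\gamma n-n/(\gamma K^2)\ge\eps n$ clocks have counter at least $a_h$. A worker with one token and $\ell_u<h$ loses at least half of its term when it meets such a clock, since $4/\beta\le1/2$. A worker with two tokens that meets an empty worker has its term replaced by two terms, each a quarter as large. So a step lowers $\Phi_h$ in expectation by at least
\[
\frac{\eps n}{\binom n2}\cdot\frac{\Phi_h}{2}\ge\frac{\eps}{n}\,\Phi_h .
\]
Let $Y_h$ be the value of $\Phi_h$ at time $t_h-K$ if $\tau\ge t_h-K$, and $0$ otherwise. If $\tau\ge t_h-2K$, then $\Phi_h\le\beta(Y_{h-1}+4n)$ at time $t_h-2K$. Put $\lambda=e^{-\eps K}=e^{-1/\eps}$, and note that $5\cdot8^{12}\lambda\le\eps/2$.

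We use this twice. First take $\beta=8^{12}$. By Lemma~\ref{lem:drift}(a), $\E Y_h\le\lambda\beta(\E Y_{h-1}+4n)$, so $\E Y_h\le n$ by induction. By Markov's inequality, w.h.p.\ $Y_h\le n^4$ for all $h$. The bound $Y_{h-1}\le n^4$ implies that, from time $t_{h-1}-K$ until $\tau$, the level $\ell$ of every token satisfies $8^{h-1-\ell}\le n^{1/3}$.

Now take $\beta=8$. By what we just proved, a step in $[t_h-2K,t_h-K)$ before $\tau$ changes $\Phi_h$ by $O(n^{1/3})$. So Lemma~\ref{lem:drift}(c) gives $Y_h\le8\lambda(Y_{h-1}+4n)+n^{0.9}$ for all $h\ge1$, w.h.p. By induction $Y_h\le\eps n$, and the lemma follows because $\Phi_h$ does not increase.
\end{proof}

\begin{lemma}\label{lem:white}
W.h.p., for every $h$ with $t_h\le\tau$, the white mass at time $t_h$ is at most $4\eps n2^{-h}$.
\end{lemma}

\begin{proof}
We use induction on $h$. At time $t_h-K$ the white mass is at most $n2^{-h}$. This is clear for $h=0$, and otherwise it follows from the induction hypothesis. Suppose that the white mass exceeds $4\eps n2^{-h}$ at time $t_h$. Then both the white and the black mass exceed this bound throughout $[t_h-K,t_h]$.

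By Lemmas~\ref{lem:early} and~\ref{lem:late}, the mass outside level $h$ is at most $2\eps n2^{-h}$ during this interval. So each color has at least $2\eps n$ tokens on level $h$, held by at least $\eps n$ workers. Each of the $Kn$ steps thus joins a black and a white worker of level $h$ with probability at least $2\eps^2=2/K$. By Azuma's inequality, this happens $2n-o(n)$ times or more. Each time, the white mass drops by at least $2^{-h}$, which is a contradiction.
\end{proof}

All that we need from stage 1 is the following inequality.

\begin{lemma}\label{lem:deficit}
W.h.p., there is a power of two $\theta\ge2^{-L}$, determined by time $11T$, such that from time $11T$ until the first application of \pay,
\begin{equation}\label{eq:deficit}
\sum_{\text{workers }u}\max(\theta-x_u,\,0)\ \le\ \frac{m\theta}{100}.
\end{equation}
\end{lemma}

\begin{proof}
If $\tau\ge t_L$, then by Lemma~\ref{lem:late} the total mass at time $t_L$ is at most $(\eps+2)n2^{-L}<1$. This is impossible, since the black mass is at least 1. So $t_{h-1}\le\tau<t_h$ for some $1\le h\le L$. Let $\theta=2^{-h}$, and consider time $\tau$.

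By Lemma~\ref{lem:white}, the white mass is at most $8\eps n\theta$. A worker with $x_u<\theta$ is empty, or holds a token above level $h$, or holds a white token of weight at least $\theta$. The numbers of such workers are at most $\eps n$ (by the definition of $\tau$), $\eps n$ (by Lemma~\ref{lem:early}) and $8\eps n$, respectively. Each contributes $\theta$ or less to the sum in~\eqref{eq:deficit}, plus its white mass. So the sum is at most $18\eps n\theta\le m\theta/100$.

Afterwards, until the first \pay, only \balance{} changes values. It cannot increase the sum, since $\max(\theta-x,0)$ is convex in $x$.
\end{proof}

\section{Removing the Minority}\label{sec:end}

Stage 2 makes all white workers used, so that in stage 3 only black workers pay.

\begin{lemma}\label{lem:end}
W.h.p., no worker is white at time $1001T$, and white has not been reported by then.
\end{lemma}

\begin{proof}
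Call a worker $v$ \emph{good} if it is unused and $x_v\ge\theta$. Values are zero or signed powers of two, so a worker with $x_u<\theta$ contributes at least $\theta/2$ to~\eqref{eq:deficit}. A white worker contributes at least $\theta$. So while~\eqref{eq:deficit} holds, at most $0.02m$ workers have $x_u<\theta$, and at most $0.01m$ are white. Before the first \pay, used workers come in black--white pairs and keep their values. Hence at least $0.97m$ workers are good.

During $[100T,101T]$, each step therefore makes a given unused white worker used with probability at least $0.97m/\binom n2\ge\gamma/n$. By Lemma~\ref{lem:drift}(b), w.h.p.\ all white workers are used at time $101T$. This remains true, since \pay{} leaves both of its nodes used. Consequently, in every application of \pay, the node $u$ is white and the node $v$ is black, and white is not reported.

\emph{Good workers remain plentiful.} Give a worker of value $x$ the cost
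\[
\kappa(x)=\begin{cases}2|x|/\theta-1&\text{if }x\le-\theta,\\ 1&\text{if }0<|x|<\theta,\\ 0&\text{otherwise.}\end{cases}
\]
Since $\kappa(x)\le2\max(\theta-x,0)/\theta$, the total cost before the first \pay{} is at most $0.02m$. Replacing a white value $x$ by two copies of $x/2$ lowers the cost by 1 if $|x|\ge2\theta$, and raises it by 1 otherwise. Now consider an application of \pay. If $v$ is good, then either $u$ becomes empty or $|x_u|\ge2\theta$, and in both cases the total cost drops by at least 1. If $v$ is not good, then its own cost of 1 disappears, so the total does not rise. Hence \pay{} uses at most $0.02m$ good workers in all, and at least $0.95m$ workers are always good.

\emph{White workers die out.} Let
\[
\Psi=\sum_{u\text{ white}}\max(1,|x_u|/\theta)^2 .
\]
We have $\Psi\le n(2/\theta)^2\le n^4$. Consider a white worker $u$ during $[1000T,1001T]$. If it meets a good worker, then either it becomes empty, or $|x_u|\ge2\theta$ and its term is replaced by two terms, each a quarter as large. So $\Psi$ loses at least half of the term of $u$. If it meets one of the at most $0.05m$ other workers, then $\Psi$ gains at most the term of $u$. The expected change of $\Psi$ in a step is thus at most
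\[
\frac{(0.05-0.95/2)\,m}{\binom n2}\,\Psi\le-\frac{\gamma}{2n}\,\Psi .
\]
By Lemma~\ref{lem:drift}(b), w.h.p.\ $\Psi=0$ at time $1001T$.
\end{proof}

\paragraph{Complexity.}
We can now put the pieces together.

\begin{theorem}\label{thm:main}
There is a symmetric population protocol with $O(\log n)$ states, depending on $n$ only through $\lceil\log n\rceil$, that on every input without a tie stabilizes to the majority color with probability~1. Its parallel stabilization time is $O(\log n)$, and hence $O(\log^{3/2}n)$, both w.h.p.\ and in expectation.
\end{theorem}

\begin{proof}
Stabilization with probability 1 follows from Lemma~\ref{lem:slow}. By Lemma~\ref{lem:end}, w.h.p.\ at time $1001T$ no node is fresh or white, and white has not been reported. From such a configuration no sequence of interactions can create a white worker, so white can never be reported.

By Corollary~\ref{cor:stages}, all nodes are in stage 4 at time $10^4T$. Every non-empty worker reported its color on entering that stage, so black has been reported, by Invariant~\ref{inv:sum}. After one broadcast, every node has $R_u=\{\text{black}\}$, and this can never change. So the protocol has stabilized by time $(10^4+1)T=O(\log n)$, except with probability $O(n^{-2})$. In the exceptional case, Lemma~\ref{lem:slow} bounds the expected remaining time by $O(n^2)$, which adds $O(1)$ to the expectation.
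\end{proof}

\begin{thebibliography}{99}

\bibitem{AAG}
Dan Alistarh, James Aspnes, and Rati Gelashvili.
\newblock Space-optimal majority in population protocols.
\newblock In {\em SODA}, pages 2221--2239, 2018.

\bibitem{ANS}
Dan Alistarh, Giorgi Nadiradze, and Amirmojtaba Sabour.
\newblock Dynamic averaging load balancing on cycles.
\newblock arXiv:2003.09297, 2020.

\bibitem{AADFP}
Dana Angluin, James Aspnes, Zo\"e Diamadi, Michael~J. Fischer, and Ren\'e Peralta.
\newblock Computation in networks of passively mobile finite-state sensors.
\newblock In {\em PODC}, pages 290--299, 2004.

\bibitem{AAE}
Dana Angluin, James Aspnes, and David Eisenstat.
\newblock Fast computation by population protocols with a leader.
\newblock {\em Distributed Computing}, 21(3):183--199, 2008.

\bibitem{BKKP}
Stav Ben-Nun, Tsvi Kopelowitz, Matan Kraus, and Ely Porat.
\newblock An $O(\log^{3/2}n)$ parallel time population protocol for majority with $O(\log n)$ states.
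\newblock In {\em PODC}, 2020.

\bibitem{BCSV}
Petra Berenbrink, Artur Czumaj, Angelika Steger, and Berthold V\"ocking.
\newblock Balanced allocations: The heavily loaded case.
\newblock {\em SIAM J. Comput.}, 35(6):1350--1385, 2006.

\bibitem{BEFKKR18}
Petra Berenbrink, Robert Els\"asser, Tom Friedetzky, Dominik Kaaser, Peter Kling, and Tomasz Radzik.
\newblock A population protocol for exact majority with $O(\log^{5/3}n)$ stabilization time and $\Theta(\log n)$ states.
\newblock In {\em DISC}, pages 10:1--10:18, 2018.

\bibitem{BEFKKR21}
Petra Berenbrink, Robert Els\"asser, Tom Friedetzky, Dominik Kaaser, Peter Kling, and Tomasz Radzik.
\newblock Time-space trade-offs in population protocols for the majority problem.
\newblock {\em Distributed Computing}, 2020. doi:10.1007/s00446-020-00385-0.

\bibitem{BHHKR}
Petra Berenbrink, Lukas Hintze, Hamed Hosseinpour, Dominik Kaaser, and Malin Rau.
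\newblock Dynamic averaging load balancing on arbitrary graphs.
\newblock arXiv:2302.12201, 2023.

\bibitem{BCER}
Andreas Bilke, Colin Cooper, Robert Els\"asser, and Tomasz Radzik.
\newblock Brief announcement: Population protocols for leader election and exact majority with $O(\log^2n)$ states and $O(\log^2n)$ convergence time.
\newblock In {\em PODC}, pages 451--453, 2017.

\bibitem{DEGSSU}
David Doty, Mahsa Eftekhari, Leszek G\k{a}sieniec, Eric Severson, Grzegorz Stachowiak, and Przemys{\l}aw Uzna\'nski.
\newblock A time and space optimal stable population protocol solving exact majority.
\newblock In {\em FOCS}, 2021. arXiv:2106.10201.

\bibitem{DV}
Moez Draief and Milan Vojnovi\'c.
\newblock Convergence speed of binary interval consensus.
\newblock In {\em INFOCOM}, pages 1792--1800, 2010.

\bibitem{GSU}
Leszek G\k{a}sieniec, Grzegorz Stachowiak, and Przemys{\l}aw Uzna\'nski.
\newblock Time and space optimal exact majority population protocols.
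\newblock arXiv:2011.07392, 2020.

\bibitem{MNRS}
George~B. Mertzios, Sotiris~E. Nikoletseas, Christoforos~L. Raptopoulos, and Paul~G. Spirakis.
\newblock Determining majority in networks with local interactions and very small local memory.
\newblock In {\em ICALP}, pages 871--882, 2014.

\end{thebibliography}

\end{document}
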